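\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),topsep=0em}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\T}{\mathbf T}
\newcommand{\W}{\mathbf W}
\DeclareMathOperator*{\avg}{avg}

\title{Extreme Value Analysis of Translation Invariant Wavelet Coefficients and Sharp Lower Bounds for Denoising Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Translation invariant wavelet denoising of $n$ samples thresholds $n\log_2 n$ strongly dependent coefficients. For smooth compactly supported wavelets, Haltmeier and Munk bounded the largest noise coefficient by the maximum of order $n\sqrt{\log n}$ independent ones. They conjectured a Gumbel law with a smaller normalization, and suggested that the universal threshold $\sigma\sqrt{2\log n}$ might already remove the noise. We settle both questions for periodic orthonormal wavelets in one dimension under Gaussian white noise. For every compactly supported wavelet, with Sobolev exponent $s$, the maximum behaves like that of $n\log_2(\log n)/(2\min\{s,1\})$ independent coefficients. In particular, the universal threshold suffices. No continuous conjugate mirror filter $H$ brings this number below $\frac n2\log_2(\log n)$. For infinite filters that have no zero on $[-\pi/2,\pi/2]$ and satisfy a Dini condition, the limit is still a Gumbel law, but the universal threshold can fail. It removes the noise if $|H(\pi+\theta)|^2$ is of smaller order than $\log\log(1/\theta)/\log^2(1/\theta)$ as $\theta\downarrow0$, and it does not if $|H(\pi+\theta)|^2$ is at least of that order.
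\end{abstract}

\section{Introduction}

Suppose that a signal $f_n\in\R^n$ of length $n=2^J$ is to be recovered from
\begin{equation}\label{eq:model}
V_n(h)=f_n(h)+\epsilon_n(h),\qquad h\in\Z_n=\Z/n\Z,
\end{equation}
where the $\epsilon_n(h)$ are independent $N(0,\sigma^2)$ variables. Soft-thresholding expands $V_n$ in a frame of unit vectors and replaces each coefficient $y$ by $\operatorname{sign}(y)(|y|-T_n)_+$. The thresholds $T_n>0$ have the \emph{denoising property} if, with probability tending to one, no coefficient of $\epsilon_n$ exceeds $T_n$ in magnitude. This property underlies the smoothness estimates of Donoho \cite{Don95}. In an orthonormal basis it holds for the universal threshold $\sigma\sqrt{2\log n}$.

Let $Q$ be the tail function of the standard normal distribution, and put
\[
t(N,z)=\sqrt{2\log N}+\frac{2z-\log\log N-\log\pi}{2\sqrt{2\log N}} .
\]
Then $2NQ(t(N,z))\to e^{-z}$ as $N\to\infty$. We say that random variables $Z_n$ have \emph{effective size} $N_n\to\infty$ if
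\begin{equation}\label{eq:size}
\lim_{n\to\infty}\PP\{Z_n\le t(N_n,z)\}=\exp(-e^{-z})\qquad\text{for all }z\in\R .
\end{equation}
This is the Gumbel law for the largest magnitude among $N_n$ independent standard normal variables. It determines $N_n$ up to a factor $1+o(1)$. Haltmeier and Munk \cite[Theorem 1.3]{HM} proved that for \emph{asymptotically stable} frames, the effective size of the largest standardized noise coefficient is the number of frame elements. Such frames have uniformly bounded upper frame bounds, which excludes the translation invariant wavelet frame. This frame is our subject.

\subsection{Translation Invariant Soft-Thresholding}

By a \emph{filter} we mean a continuous $2\pi$-periodic function $H$ with $H(-\theta)=\overline{H(\theta)}$ and $H(0)=\sqrt2$, such that
\[
p:=|H|^2/2\qquad\text{satisfies}\qquad p(\theta)+p(\theta+\pi)=1 .
\]
Let $G(\theta)=e^{-i\theta}\overline{H(\theta+\pi)}$ and $\Theta_m=(2\pi/m)\Z\cap(-\pi,\pi]$. For $1\le k\le J$, the discrete wavelet $\psi_k^n\in\R^n$ of \emph{level} $k$ has the discrete Fourier transform
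\begin{equation}\label{eq:Psi}
\Psi_k(\theta)=G(2^{k-1}\theta)\prod_{j=0}^{k-2}H(2^j\theta),\qquad\theta\in\Theta_n .
\end{equation}
Level $1$ is the finest. Write $\T_h$ for the cyclic shift by $h$. The vectors $\T_h\psi_k^n$ with $h$ divisible by $2^k$, together with a constant vector, form the periodic orthonormal wavelet basis of $\R^n$; see \cite[Chapter 7]{Mal09}.

Cycle spinning \cite{CoiDon95} averages the thresholding estimates in $M$ consecutive shifts of this basis. Without repetitions, the wavelets involved are indexed by
\[
\Omega_{n,M}=\{(k,h): h\equiv m \ (\mathrm{mod}\ 2^k)\text{ for some }0\le m<M\},\qquad
|\Omega_{n,M}|=n\sum_{k=1}^J\min\{1,M2^{-k}\}.
\]
The choice $M=n$ gives the translation invariant frame. We study
\[
\xi_{k,h}=\sigma^{-1}\langle\T_h\psi_k^n,\epsilon_n\rangle,\qquad
Z_{n,M}=\max_{(k,h)\in\Omega_{n,M}}|\xi_{k,h}|,\qquad Z_n=Z_{n,n}.
\]

Counting coefficients bounds the effective size of $Z_n$ by $n\log_2n$. Berkner and Wells \cite{BerWel02} studied thresholds for this frame by normal comparison. The best earlier estimate known to us is \cite[Theorems 1.5 and 4.9]{HM}: for a compactly supported, continuously differentiable wavelet there is $c>0$ with
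\begin{equation}\label{eq:HM}
\liminf_{n\to\infty}\PP\Big\{Z_n\le\sqrt{2\log n}+\frac{z+\log(c/\pi)}{\sqrt{2\log n}}\Big\}\ge\exp(-e^{-z}).
\end{equation}
This corresponds to a size of order $n\sqrt{\log n}$. Remark 4.11 of \cite{HM} leaves the limit law open, because the field is weakly correlated at fine levels and strongly correlated at coarse ones. It conjectures a Gumbel law with smaller constants, and raises the possibility that $\sigma\sqrt{2\log n}$ has the denoising property.

\subsection{Sharp Thresholds: Main Results}

We speak of a \emph{compactly supported orthonormal wavelet} $\psi$ if $H$ is a trigonometric polynomial whose scaling function has orthonormal integer translates. Its Sobolev exponent $s$ is the supremum of all $r\geq 0$ with $\int|\zeta|^{2r}|\hat\psi(\zeta)|^2d\zeta<\infty$. It is always positive; see Lemma~\ref{lem:compact}.

\begin{theorem}[Limit law for compactly supported wavelets]\label{thm:main}
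Let $\psi$ be a compactly supported orthonormal wavelet, and put
\[
\gamma=2\min\{s,1\},\qquad\Lambda_n=\gamma^{-1}\log_2(\log n).
\]
For any integers $1\le M_n\le n$, the maximum $Z_{n,M_n}$ has effective size $\min\{|\Omega_{n,M_n}|,\,n\Lambda_n\}$. In particular, $Z_n$ has effective size $n\Lambda_n$. Moreover,
\begin{equation}\label{eq:universal}
\PP\big\{Z_n>\sqrt{2\log n}\big\}\sim\frac{\Lambda_n}{\sqrt{\pi\log n}}\to0 .
\end{equation}
\end{theorem}

\begin{proof} See Section~\ref{sec:proof12}. \end{proof}

Thus both questions of \cite{HM} have positive answers, with no differentiability assumption. The factor $\sqrt{\log n}$ can be lowered to a multiple of $\log\log n$. The next theorem shows that changing the filter cannot lower it further.

\begin{theorem}[Lower bound for every filter]\label{thm:lower}
For every filter $H$ and every $z\in\R$,
\[
\limsup_{n\to\infty}\PP\Big\{Z_n\le t\Big(\frac n2\log_2(\log n),z\Big)\Big\}\le\exp(-e^{-z}).
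\]
\end{theorem}

\begin{proof} See Section~\ref{sec:proof12}. \end{proof}

By Theorem~\ref{thm:main}, equality holds for all compactly supported orthonormal wavelets with $s\ge1$. Without compact support, the two questions of \cite{HM} have different answers. We show this within the following class. It contains every H\"older continuous filter without zeros on $[-\pi/2,\pi/2]$.

\begin{definition}[Dini filters]
A filter is a \emph{Dini filter} if $p>0$ on $[-\pi/2,\pi/2]$ and the numbers
$q_l^*=\max\{1-p(\theta):|\theta|\le\pi2^{-l}\}$, $l\ge1$, are summable.
\end{definition}

\begin{theorem}[Critical regularity for the universal threshold]\label{thm:dini}
For every Dini filter, $Z_n$ has an effective size $nL_n$, where $L_n\to\infty$ and $L_n=o(\log n)$. With $\chi(\theta)=\log\log(1/\theta)/\log^2(1/\theta)$ and $\theta\downarrow0$, the following hold.
\begin{enumerate}
\item If $1-p(\theta)=o(\chi(\theta))$, then $\PP\{Z_n>\sqrt{2\log n}\}\to0$.
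\item If $\liminf\,(1-p(\theta))/\chi(\theta)>0$, then $\liminf_n\PP\{Z_n>\sqrt{2\log n}\}>0$.
\item If $1-p(\theta)\asymp\log^{-\beta}(1/\theta)$ with $\beta>1$, then $L_n\asymp(\log n/\log\log n)^{1/\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof} See Section~\ref{sec:proof3}. \end{proof}

Here $\asymp$ means that the ratio is bounded above and below by positive constants. We do not determine the constant in (c). Example~\ref{ex:rough} gives explicit orthonormal wavelets for which pure noise exceeds the universal threshold with probability tending to one.

The closest exact limit laws concern scan statistics. Siegmund and Venkatraman \cite{SieVen95} treat box windows of all lengths, where lengths of order $\log n$ carry the maximum; see also \cite{KabWan14}. The scans in \cite{ProWerMun18,ShaAri16} exclude the shortest windows. In Theorem~\ref{thm:main}, by contrast, the maximum is carried by the dyadic lengths below $(\log n)^{1/\gamma}$, and these contribute equally. This critical length marks the familiar transition between sparse and dense sampling of a Gaussian process \cite{Pit04}. We treat the fine levels by normal comparison, as in \cite{HM}. For the coarse levels we prove a doubling inequality (Lemma~\ref{lem:doubling}), which involves only correlations at dyadic lags and needs no expansion of the correlation function at zero.

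\subsection{Outline}

Section~\ref{sec:corr} estimates the correlations of the coefficients. Section~\ref{sec:evd} proves the three theorems and draws the consequences for thresholds and confidence regions. Examples follow in Section~\ref{sec:ex}. Appendix~\ref{ap:normal} contains the inequalities for normal vectors, and Appendix~\ref{ap:proofs} two postponed proofs. Constants $c,C>0$ may depend on the filter, but not on $n$.

\section{Correlations in Translation Invariant Frames}\label{sec:corr}

The correlation within level $k$ is $\kappa_k(h)=\langle\psi_k^n,\T_h\psi_k^n\rangle$. We need two quantities derived from it:
\[
d_{k,l}=1-\kappa_k(2^{k-l})\quad(1\le l\le k),\qquad\qquad
S_k=\sum_{h\ne0:\ |\kappa_k(h)|>1/\sqrt2}n^{-(1-|\kappa_k(h)|)/4}.
\]
Small $S_k$ will mean that level $k$ behaves like $n$ independent variables. Small $d_{k,l}$ will mean that it contributes much less.

\subsection{General Filters}

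\begin{lemma}[Separation]\label{lem:sep}
Every filter has the following properties.
\begin{enumerate}
\item For every unit vector $v$ we have $\sum_h\langle v,\T_h\psi_k^n\rangle^2\le2^k$. Each residue class modulo $2^k$ contains at most one $h$ with $|\kappa_k(h)|>1/\sqrt2$.
\item If $0\le l\le k<J$ and $h\in\Z_n\setminus\{0\}$ is divisible by $2^{k-l}$, then $1-|\kappa_k(h)|\ge4^{-l}$.
\item There is $\rho<1$ such that, for large $n$, $|\langle\psi_k^n,\T_h\psi_{k'}^n\rangle|\le\rho$ for all $h$ and all $k<k'$ with $k\le J/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The shifts of $\psi_k^n$ in one residue class are orthonormal. Apply Bessel's inequality to each class.

(b) The angle between lines is a metric and shifts are isometries. Hence $\angle(h)=\arccos|\kappa_k(h)|$ is subadditive. Let $2^v$ be the largest power of two dividing $h\in\{1,\dots,n-1\}$, and let $j=(k-v)_+\le l$. Since $\max\{v,k\}<J$, the element $2^jh$ is a nonzero multiple of $2^k$ in $\Z_n$. So $\angle(2^jh)=\pi/2$, and $\angle(h)\ge\pi2^{-l-1}$. Now use $1-\cos x\ge4x^2/\pi^2$ on $[0,\pi/2]$.

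(c) The identity $p(\theta)+p(\theta+\pi)=1$ gives
$\avg_{\Theta_{2m}}|H(\theta)|^2g(2\theta)=\avg_{\Theta_m}g$ for periodic $g$, where $\avg$ is the arithmetic mean. Apply this $k-1$ times to the common factors of $\Psi_k$ and $\Psi_{k'}$. With $m=n2^{1-k}$ we obtain
\[
|\langle\psi_k^n,\T_h\psi_{k'}^n\rangle|\le\avg_{\Theta_n}|\Psi_k\Psi_{k'}|
=\avg_{\Theta_m}|G(\theta)H(\theta)\Psi_{k'-k}(2\theta)|
\le\Big(\avg_{\Theta_m}4p(1-p)\Big)^{1/2}.
\]
The last step uses the Cauchy--Schwarz inequality and $\avg_{\Theta_{m/2}}|\Psi_{k'-k}|^2=1$. As $m\to\infty$, the last mean tends to $(2\pi)^{-1}\int_{-\pi}^{\pi}4p(1-p)$. This is less than one, because $p$ is continuous and $p(0)=1$.
\end{proof}

\subsection{Compactly Supported Wavelets}

\begin{lemma}[Power law]\label{lem:compact}
For a compactly supported orthonormal wavelet we have $s>0$, and the following hold.
\begin{enumerate}
\item $d_{k,l}\le2^{-(\gamma+o(1))l}$ as $l\to\infty$, uniformly in $n$ and $l\le k\le J$.
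\item If $K\to\infty$ and $K\le J/2$, then $1-|\kappa_k(h)|\ge2^{-(\gamma+o(1))K}$, uniformly in $k\le K$ and $h\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof} See Section~\ref{ap:compact}. \end{proof}

\subsection{Dini Filters}\label{sec:chain}

We use the Markov chain associated with a filter, as in \cite{ConRau90,Gun00}. From a state $\theta\in(-\pi,\pi]$ it either \emph{halves} to $\theta/2$, with probability $p(\theta/2)$, or \emph{jumps} to $\theta/2\pm\pi\in(-\pi,\pi]$, with probability $1-p(\theta/2)$.

Fix $k$ and put $m=n2^{1-k}$. Start the chain at a point $\vartheta_1\in\Theta_m$ with $\PP\{\vartheta_1=\theta\}=2(1-p(\theta))/m$. Then $\vartheta_l\equiv2^{k-l}\vartheta_k$ modulo $2\pi$, and \eqref{eq:Psi} shows that $\vartheta_k$ has the law $|\Psi_k|^2/n$ on $\Theta_n$. Therefore
\begin{equation}\label{eq:chain}
\kappa_k(h)=\EE e^{ih\vartheta_k},\qquad d_{k,l}=\EE(1-\cos\vartheta_l).
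\end{equation}
For a Dini filter, the probability of never jumping is at least $\pi_0:=\prod_{l\ge1}(1-q_l^*)>0$, from any state.

\begin{lemma}[Correlations for Dini filters]\label{lem:dini}
Let $H$ be a Dini filter.
\begin{enumerate}
\item There are an integer $R$ and $\rho<1$ such that $|\kappa_k(h)|\le\rho$ whenever $R2^k\le|h|\le n/2$.
\item Let $q_l\ge q_l^*$ be positive and summable, with $l^rq_l$ nondecreasing for some $r>0$. Then $d_{k,l}\le Cq_l$ for $2\le l\le k\le J$.
\item Let $l_0\ge2$ and let $(w_l)_{l\ge l_0}$ be positive and nonincreasing. Suppose that $1-p(\theta)\ge w_l$ for $\pi2^{-l}\le\theta\le\pi2^{1-l}$ and $l\ge l_0$. Then, for $l_0\le K<J$,
\[
\max_{k\le K}S_k\le C\big((1+n^{-cw_K})^K-1+n^{-c}\big).
\]
\end{enumerate}
The constants in (b) and (c) may depend on $(q_l)$ and $l_0$, respectively.
\end{lemma}

\begin{proof} See Section~\ref{ap:dini}. \end{proof}

\section{Extreme Value Analysis of Translation Invariant Thresholding}\label{sec:evd}

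\subsection{Fine and Coarse Levels}

In this subsection $H$ is any filter, $n$ is large, and $u>0$ satisfies
\begin{equation}\label{eq:range}
2\log n-2\log\log n\le u^2\le3\log n .
\end{equation}
This covers $u=\sqrt{2\log n}$, and also $u=t(N,z)$ for fixed $z$ and $n/2\le N\le2nJ$.

We first bound the effect of moderate correlations. Let $K=o(\log n)$ and fix $\rho<1$. Sum over all pairs of coefficients in levels $1,\dots,K$ whose correlation $\kappa$ has $|\kappa|\le\rho$. Then
\begin{equation}\label{eq:weak}
\sum|\kappa|\,e^{-u^2/(1+|\kappa|)}=O(n^{-c}).
\end{equation}
The argument is that of \cite[Lemma 3.1]{HM}. By Lemma~\ref{lem:sep}(a), $\sum\kappa^2\le nK2^{K+1}=n^{1+o(1)}$. So at most $n^{1+o(1)}$ pairs have $|\kappa|\ge1/4$, and each contributes at most $n^{-2/(1+\rho)+o(1)}$. For the other pairs the exponential is at most $n^{-8/5+o(1)}$, while $\sum|\kappa|\le n^{3/2+o(1)}$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:weak}.

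Call a sequence $K=K_n$ \emph{resolved} if $K=o(\log n)$ and $\max_{k\le K}S_k=O(\log^{-3}n)$.

\begin{proposition}[Fine levels]\label{prop:fine}
If $K$ is resolved, then uniformly in $A\subset\{1,\dots,K\}\times\Z_n$,
\[
\PP\Big\{\max_{(k,h)\in A}|\xi_{k,h}|\le u\Big\}=(1-2Q(u))^{|A|}+O(1/\log n).
\]
\end{proposition}

\begin{proof}
Compare with independent variables by Lemma~\ref{lem:comparison}. By Lemma~\ref{lem:sep}(c), estimate \eqref{eq:weak} covers all pairs except those in a common level with $|\kappa|>1/\sqrt2$. For these, use $1/(1+|\kappa|)\ge\frac12+\frac14(1-|\kappa|)$ and $u^2\ge\log n$. They contribute at most $Kne^{-u^2/2}\max_{k\le K}S_k$. Both $K$ and $ne^{-u^2/2}$ are at most $\log n$.
\end{proof}

\begin{proposition}[Coarse levels]\label{prop:coarse}
Let $K\ge1$ and $0<D\le(\log n)/16$. If $d_{k,l}\le D/(3\log n)$ for all $K<l\le k\le J$, then
\[
\PP\Big\{\max_{k>K,\ h\in\Z_n}|\xi_{k,h}|>u\Big\}\le24e^{16D}\,nQ(u).
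\]
Consequently, $\PP\{Z_n>u\}\le2nQ(u)\,(K+12e^{16D})$.
\end{proposition}

\begin{proof}
Fix $k>K$. For $K\le l\le k$ put $A_l=2^{k-l}\Z_n$ and
\[
\tau_l=\frac{\PP\{\max_{h\in A_l}\xi_{k,h}>u\}}{|A_l|\,Q(u)}\le1 .
\]
The set $A_l$ is the disjoint union of $A_{l-1}$ and $A_{l-1}+2^{k-l}$. The two halves have the same law, and corresponding entries have correlation $1-d_{k,l}\ge1-D/u^2$. With $a=e^{-16D}/12$, Lemma~\ref{lem:doubling} gives $\tau_l^{-1/2}\ge\tau_{l-1}^{-1/2}+a$. Hence
\[
\PP\{\max\nolimits_h\xi_{k,h}>u\}\le nQ(u)\,(1+a(k-K))^{-2}.
\]
Sum over $k>K$, using $\sum_{j\ge1}(1+aj)^{-2}\le1/a$, and multiply by two for the sign. A union bound on the first $K$ levels gives the last claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:lower}}\label{sec:proof12}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\delta\in(0,1)$ and let $K=\lfloor\frac{1-\delta}2\log_2(\log n)\rfloor$. By Lemma~\ref{lem:sep}(a), the sum $S_k$ has at most $2^k$ terms. Part (b) with $l=k$ then gives $S_k\le2^K\exp(-\frac14\log^\delta n)$ for $k\le K$. So $K$ is resolved. For $u=t(\frac n2\log_2(\log n),z)$, Proposition~\ref{prop:fine} yields
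\[
\PP\{Z_n\le u\}\le(1-2Q(u))^{nK}+o(1)\to\exp(-(1-\delta)e^{-z}).
\]
Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $M=M_n$, $N=\min\{|\Omega_{n,M}|,n\Lambda_n\}$ and $u=t(N,z)$. Fix $\delta\in(0,1)$, and put $K_-=\lfloor(1-\delta)\Lambda_n\rfloor$ and $K_+=\lceil(1+\delta)\Lambda_n\rceil$. Lemma~\ref{lem:compact}(b) gives $S_k\le2^{K_-}\exp(-(\log n)^{\delta+o(1)})$ for $k\le K_-$, so $K_-$ is resolved. By Lemma~\ref{lem:compact}(a), Proposition~\ref{prop:coarse} applies with $K=K_+$ and $D=1$.

Let $A$ be the part of $\Omega_{n,M}$ in levels $k\le K_-$. We claim that $|A|\ge(1-\delta-o(1))N$. If $M\ge2^{K_-}$, this holds because $|A|=nK_-$. If $M<2^{K_-}$, then
\[
\frac{|\Omega_{n,M}\setminus A|}{|\Omega_{n,M}|}\le\frac{M2^{-K_-}}{\max\{1/2,\lfloor\log_2M\rfloor\}}
\le\max\Big\{2^{1-K_-/2},\frac1{\lfloor K_-/2\rfloor}\Big\}\to0,
\]
where we distinguished whether or not $M\le2^{K_-/2}$. Proposition~\ref{prop:fine} now gives
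\[
\limsup_{n\to\infty}\PP\{Z_{n,M}\le u\}\le\exp(-(1-\delta)e^{-z}).
\]

For the reverse bound we use \v Sid\'ak's inequality \eqref{eq:sidak}. For those $n$ with $N=|\Omega_{n,M}|$, it gives $\PP\{Z_{n,M}\le u\}\ge(1-2Q(u))^N=\exp(-e^{-z})+o(1)$. For the other $n$ we have $N=n\Lambda_n$, so $nQ(u)=o(1)$. Then \eqref{eq:sidak} and Proposition~\ref{prop:coarse} give
\[
\PP\{Z_{n,M}\le u\}\ge\PP\{Z_n\le u\}\ge(1-2Q(u))^{nK_+}-24e^{16}nQ(u)=\exp(-(1+\delta)e^{-z})+o(1).
\]
Letting $\delta\to0$ proves the limit law.

Finally let $u=\sqrt{2\log n}$, so that $2nQ(u)\sim(\pi\log n)^{-1/2}$. The two propositions give
\[
1-(1-2Q(u))^{nK_-}-O(1/\log n)\le\PP\{Z_n>u\}\le2nQ(u)(K_++12e^{16}).
\]
Since $\delta$ is arbitrary, \eqref{eq:universal} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dini}}\label{sec:proof3}

\emph{Step 1: Definition of $L_n$.} The distribution function of $Z_n$ is continuous. Choose $u_n$ with $\PP\{Z_n\le u_n\}=1/e$, and set $L_n=1/(2nQ(u_n))$. Theorem~\ref{thm:lower} with $z=-1$ shows that $L_n\to\infty$. A union bound shows that $L_n\le2J$. Thus $u_n$ and $t(nL_n,z)=u_n+(z+o(1))/u_n$ satisfy \eqref{eq:range}. Applying the two propositions at $u=u_n$ gives
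\begin{align}
L_n&\ge(1-o(1))K&&\text{if $K$ is resolved},\label{eq:Llow}\\
L_n&\le2(K+12e^{16D})&&\text{if $K,D$ are as in Proposition~\ref{prop:coarse}}.\label{eq:Lup}
\end{align}
Indeed, in the first case $1/e\le e^{-K/L_n}+o(1)$, and in the second case $1-1/e\le(K+12e^{16D})/L_n$.

Define
\begin{equation}\label{eq:majorant}
q_l=l^{-3}\Big(1+3\sum_{j\le l}j^2q_j^*\Big).
\end{equation}
The sequence $(q_j^*)$ is nonincreasing and summable, so $jq_j^*\to0$. It follows that $q_l\ge q_l^*$, that $q_l=o(1/l)$, and, on exchanging sums, that $\sum q_l<\infty$. Also $l^3q_l$ is nondecreasing. Lemma~\ref{lem:dini}(b) therefore gives $d_{k,l}\le Cq_l$.

Let $K$ be the least positive integer with $C\sup_{l>K}q_l\le1/(3\log n)$. Then $K\to\infty$ and $K=o(\log n)$. Proposition~\ref{prop:coarse} applies with $D=1$, and \eqref{eq:Lup} gives $L_n=o(\log n)$.

\medskip
\emph{Step 2: The Gumbel law.} We use a blocking argument. Keep this $K$, and let $u$ be $u_n$ or $t(nL_n,z)$. Then $nQ(u)\to0$, so the levels above $K$ exceed $u$ with probability $o(1)$.

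Cut $\Z_n$ into intervals of length $b=4^K$. Delete the last $R2^K$ positions of each interval, with $R$ from Lemma~\ref{lem:dini}(a). This removes $nKR2^{-K}=o(n)$ coefficients from the first $K$ levels. They too exceed $u$ with probability $o(1)$. The remaining coefficients form $n/b$ identically distributed blocks, each with $n^{o(1)}$ entries. Let $B(u)$ be the probability that some entry of a given block exceeds $u$ in magnitude.

By Lemmas~\ref{lem:sep}(c) and~\ref{lem:dini}(a), correlations between different blocks are bounded in magnitude by a fixed $\rho<1$. Comparing with independent blocks, Lemma~\ref{lem:comparison} and \eqref{eq:weak} give
\[
\PP\{Z_n\le u\}=(1-B(u))^{n/b}+o(1).
\]
Taking $u=u_n$ shows that $(n/b)B(u_n)\to1$. Next apply Lemma~\ref{lem:ratio}(b) to the entries of a block together with their negatives, starting from the smaller of the two thresholds. It gives $B(t(nL_n,z))/B(u_n)\to e^{-z}$. Hence $Z_n$ has effective size $nL_n$.

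The convergence in \eqref{eq:size} is uniform in $z$, by monotonicity. Since $2nQ(\sqrt{2\log n})\sim(\pi\log n)^{-1/2}$, we conclude that
\begin{equation}\label{eq:univL}
\PP\{Z_n\le\sqrt{2\log n}\}=\exp\big(-L_n/\sqrt{\pi\log n}\big)+o(1).
\end{equation}

\medskip
\emph{Step 3: Items (a)--(c).} In case (a) we have $q_l^*=o(l^{-2}\log l)$, and by \eqref{eq:majorant} the same holds for $q_l$. Fix $\delta>0$ and take $K=\lceil\delta\sqrt{\log n}\rceil$. Proposition~\ref{prop:coarse} then applies with $D=o(\log\log n)$. By \eqref{eq:Lup},
\[
L_n\le2\delta\sqrt{\log n}+(\log n)^{o(1)}.
\]
So $L_n=o(\sqrt{\log n})$, and (a) follows from \eqref{eq:univL}.

For the lower bounds we use Lemma~\ref{lem:dini}(c). It shows that a sequence $K\to\infty$ with $K=o(\log n)$ is resolved as soon as
\begin{equation}\label{eq:resolved}
cw_K\log n\ge4\log\log n .
\end{equation}
In case (b) we may take $w_l=c'l^{-2}\log l$ with some $c'>0$. Then \eqref{eq:resolved} holds for $K=\lfloor\delta\sqrt{\log n}\rfloor$ if $\delta$ is small. Now \eqref{eq:Llow} and \eqref{eq:univL} prove (b).

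In case (c) put $\lambda_n=(\log n/\log\log n)^{1/\beta}$. We may take $w_l=c'l^{-\beta}$, and \eqref{eq:resolved} holds for $K=\lfloor\delta\lambda_n\rfloor$ if $\delta$ is small. Thus $L_n\ge(\delta-o(1))\lambda_n$. Conversely, Lemma~\ref{lem:dini}(b) gives $d_{k,l}\le Cl^{-\beta}$. So Proposition~\ref{prop:coarse} applies with $K=\lceil\lambda_n/\delta\rceil$ and $D=3C\delta^\beta\log\log n$. For small $\delta$ we have $e^{16D}=o(\lambda_n)$, and \eqref{eq:Lup} gives $L_n=O(\lambda_n)$. \qed

\subsection{Denoising Property and Confidence Regions}

Let $\W_n$ be the analysis operator of the translation invariant frame, so that $\|\W_n\epsilon_n\|_\infty=\sigma Z_n$.

\begin{corollary}[All denoising thresholds]\label{cor:denoise}
For any filter, thresholds $T_n$ with the denoising property in the translation invariant frame must satisfy
\begin{equation}\label{eq:all}
T_n^2/\sigma^2-\big(2\log n-\log\log n+2\log\log\log n\big)\to\infty .
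\end{equation}
For compactly supported orthonormal wavelets, \eqref{eq:all} is also sufficient.
\end{corollary}

\begin{proof}
If $N\asymp n\log\log n$, then $t(N,0)^2$ differs from the bracket in \eqref{eq:all} by $O(1)$. Also $t(N,z)^2=t(N,0)^2+2z+o(1)$. So \eqref{eq:all} holds if and only if, for each $z$, eventually $T_n\ge\sigma t(N,z)$. Apply Theorems~\ref{thm:lower} and~\ref{thm:main}.
\end{proof}

The smoothness estimate \cite[Theorem 3.8]{HM} rests on the event that, for every signal, no thresholded coefficient is larger in magnitude than the true one. This event contains $\{\sigma Z_n\le T_n\}$, and the zero signal shows that the two events are equal. So Corollary~\ref{cor:denoise} applies to this shrinkage property as well. For confidence regions, a different choice of center does not help.

\begin{corollary}[Smallest confidence regions]
Let $\psi$ be a compactly supported orthonormal wavelet, let $\alpha\in(0,1)$, and put $z_\alpha=-\log\log(1/(1-\alpha))$. The $\ell^\infty$-ball of radius $\sigma t(n\Lambda_n,z_\alpha)$ around $\W_nV_n$ contains $\W_nf_n$ with probability tending to $1-\alpha$, uniformly in $f_n$. For $z<z_\alpha$ and any measurable centers $\bar x_n(V_n)$,
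\[
\limsup_{n\to\infty}\ \inf_{f_n\in\R^n}\PP\{\|\W_nf_n-\bar x_n(V_n)\|_\infty\le\sigma t(n\Lambda_n,z)\}<1-\alpha .
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main}. For the second we use the usual Bayes argument. Give $f_n$ the prior $N(0,v\mathbf I)$ and put $\eta=v/(v+\sigma^2)$. The posterior is $N(\eta V_n,\eta\sigma^2\mathbf I)$. By Anderson's inequality \cite{And55}, translating a symmetric convex set does not increase its centered Gaussian measure. So every ball of radius $T$ has posterior probability at most $\PP\{\sqrt\eta\,\sigma Z_n\le T\}$. Letting $v\to\infty$ bounds the infimum by $\PP\{\sigma Z_n\le T\}$. Apply Theorem~\ref{thm:main} again.
\end{proof}

\section{Examples from Wavelet Denoising}\label{sec:ex}

\begin{example}[Haar and Daubechies wavelets]\upshape
The Haar wavelet has $s=1/2$, so its effective size is $n\log_2(\log n)$. Daubechies wavelets with at least two vanishing moments have $s\ge1$; see \cite{Dau92,Eir92}. They all have effective size $\frac n2\log_2(\log n)$, the least that Theorem~\ref{thm:lower} allows. The constant $c$ of \eqref{eq:HM}, which depends on the wavelet, has no counterpart in the limit law.
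\end{example}

\begin{example}[Cycle spinning]\upshape
Theorem 4.7(b) of \cite{HM} calibrates the threshold by the number $|\Omega_{n,M}|$ of frame elements, for fixed $M$. We have $|\Omega_{n,M}|=n(\log_2M+O(1))$. By Theorem~\ref{thm:main}, for a compactly supported orthonormal wavelet this calibration is asymptotically exact at a level $\alpha\in(0,1)$ if and only if
\[
M_n\le(\log n)^{1/\gamma+o(1)} .
\]
Further shifts do not change the limit law.
\end{example}

\begin{example}[Failure of the universal threshold]\label{ex:rough}\upshape
For $\beta>1$ let $p(0)=1$ and
\[
p(\theta)=1-\frac12\Big(1+\log\frac{\pi}{2|\theta|}\Big)^{-\beta},\qquad0<|\theta|\le\pi/2 .
\]
Extend $p$ by $p(\theta+\pi)=1-p(\theta)$. Then $H=\sqrt{2p}$ is a Dini filter.

This filter generates an orthonormal wavelet basis of $L^2(\R)$, by the argument of \cite{Gun00}. Put $\hat\phi(\zeta)=\prod_{l\ge1}p(2^{-l}\zeta)^{1/2}$, which is continuous with $\hat\phi(0)=1$. The sum $\sum_{j\in\Z}|\hat\phi(\theta+2\pi j)|^2$ is the probability that the chain of Section~\ref{sec:chain}, started at $\theta$, jumps finitely often. It equals one because $\pi_0>0$. So $\phi$ is an orthonormal scaling function.

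By Theorem~\ref{thm:dini}(c) and \eqref{eq:univL},
\[
\lim_{n\to\infty}\PP\{Z_n>\sqrt{2\log n}\}=\begin{cases}0,&\beta\ge2,\\1,&1<\beta<2.\end{cases}
\]
For $\beta<2$ we have $L_n/\sqrt{\log n}\to\infty$, so the probability in \eqref{eq:HM} tends to zero for all $c$ and $z$. Hence that bound cannot be extended to all orthonormal wavelets. For $\beta$ near one, the effective size comes within an arbitrarily small power of $\log n$ of the trivial bound $n\log_2n$.
\end{example}

\appendix

\section{Inequalities for Maxima of Normal Vectors}\label{ap:normal}

A normal vector is \emph{standardized} if all its entries are $N(0,1)$. Its covariance may be singular. If $X$ is standardized with $N$ entries, \v Sid\'ak's inequality \cite{Sid67} states that
\begin{equation}\label{eq:sidak}
\PP\{\|X\|_\infty\le u\}\ge(1-2Q(u))^N,\qquad u>0 .
\end{equation}

\begin{lemma}[Normal comparison]\label{lem:comparison}
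Let $X$ be standardized with correlations $\kappa_{ij}$, and let $E$ be a symmetric set of pairs of distinct indices. Let $Y$ be standardized with correlations $0$ on $E$ and $\kappa_{ij}$ elsewhere. Then, for $u>0$,
\[
\big|\PP\{\|X\|_\infty\le u\}-\PP\{\|Y\|_\infty\le u\}\big|\le\frac14\sum_{(i,j)\in E}|\kappa_{ij}|\,e^{-u^2/(1+|\kappa_{ij}|)} .
\]
\end{lemma}

\begin{proof}
For standardized $U,U'$ with correlations $r_{ij},r'_{ij}$, Li and Shao \cite[Theorem 2.1]{LiSha02} show that
\[
\PP\{\max U\le u\}-\PP\{\max U'\le u\}\le\frac1{2\pi}\sum_{i<j}(\arcsin r_{ij}-\arcsin r'_{ij})_+\,e^{-u^2/(1+\max\{|r_{ij}|,|r'_{ij}|\})} .
\]
Following \cite[Lemma A.7]{HM}, apply this to $(X,-X)$ and $(Y,-Y)$ in both orders. Pairs with equal correlations contribute nothing. For the others use $|\arcsin x|\le\pi|x|/2$.
\end{proof}

Part (a) of the next lemma is known; compare \cite{CheCheKat15}. We include the short proof.

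\begin{lemma}[Tail ratios]\label{lem:ratio}\mbox{}
\begin{enumerate}
\item If $X$ is standardized, then $\PP\{\max X>u\}/Q(u)$ is nondecreasing in $u$.
\item Let $u_n\to\infty$ and $0\le x_n=O(1/u_n)$. If $X_n$ is standardized with $e^{o(u_n^2)}$ entries, then
$\PP\{\max X_n>u_n+x_n\}\sim e^{-u_nx_n}\,\PP\{\max X_n>u_n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $i$. The residuals $X_j-\kappa_{ij}X_i$ are independent of $X_i$. The index $i$ is the first maximizer exactly when each residual is at most $(1-\kappa_{ij})X_i$, with strict inequality for $j<i$. The conditional probability $g_i(x)$ of this event given $X_i=x$ is therefore nondecreasing. The ratio in question equals $\sum_i\EE(g_i(X_i)\mid X_i>u)$.

(b) The lower bound follows from (a), since $Q(u_n+x_n)\sim e^{-u_nx_n}Q(u_n)$. For the upper bound write $\PP\{\max X_n>u_n\}=Q(y_n)$. Then $Q(u_n)\le Q(y_n)\le e^{o(u_n^2)}Q(u_n)$, so $y_n\sim u_n$. The maximum is a $1$-Lipschitz function of independent standard normal variables. Hence the Gaussian isoperimetric inequality \cite{Bor75} gives
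$\PP\{\max X_n>u_n+x_n\}\le Q(y_n+x_n)\le e^{-y_nx_n}Q(y_n)$.
\end{proof}

\begin{lemma}[Doubling inequality]\label{lem:doubling}
Let $X,X'\in\R^N$ be jointly normal, standardized and identically distributed. Let $u\ge2$, $u^2\ge\log(2N)$ and $0<D\le u^2/16$. Assume that $\EE X_iX_i'\ge1-D/u^2$ for all $i$. Put
\[
\tau=\frac{\PP\{\max X>u\}}{NQ(u)},\qquad\tau'=\frac{\PP\{\max(X,X')>u\}}{2NQ(u)} .
\]
Then $(\tau')^{-1/2}\ge\tau^{-1/2}+e^{-16D}/12$.
\end{lemma}

\begin{proof}
Set
\[
d=D/u^2,\qquad\ell=\log(2/\tau),\qquad y=2\sqrt{d\ell},\qquad x=\frac{du+y}{1-d}.
\]
Write $X_i'=\kappa_iX_i+U_i$, where $\kappa_i\ge1-d$ and $U_i$ is independent of $X_i$ with variance at most $2d$. If $X_i>u+x$, then $\kappa_iX_i\ge u+y$. Therefore
\[
\PP\{X_i'\le u\mid X_i>u+x\}\le e^{-y^2/(4d)}=\tau/2 .
\]
Lemma~\ref{lem:ratio}(a) gives $\PP\{\max X>u+x\}\ge\tau NQ(u+x)$. It follows that
\begin{align*}
\PP\{\max X>u,\ \max X'>u\}
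&\ge\PP\{\max X>u+x\}-\sum_i\PP\{X_i>u+x,\ X_i'\le u\}\\
&\ge\tfrac12\tau NQ(u+x).
\end{align*}
Since $\tau\ge1/N$, we have $\ell\le u^2$. With $d\le1/16$ this gives $x\le3u/5$. On $[u,u+x]$ we thus have $-Q'(v)/Q(v)\le v+1/v\le2u$, and so $Q(u+x)\ge e^{-2ux}Q(u)$. Moreover,
\[
2ux\le\tfrac{32}{15}\big(D+2\sqrt{D\ell}\big)\le3D+5\sqrt{D\ell}\le16D+\ell/2 .
\]
So both maxima exceed $u$ with probability at least $e^{-16D}(\tau/2)^{3/2}NQ(u)$. By inclusion and exclusion,
\[
\tau'\le\tau\big(1-2^{-5/2}e^{-16D}\tau^{1/2}\big).
\]
The claim follows from $(1-v)^{-1/2}\ge1+v/2$ and $2^{7/2}<12$.
\end{proof}

\section{Remaining Proofs}\label{ap:proofs}

\subsection{Proof of Lemma~\ref{lem:compact}}\label{ap:compact}

Let $a(x)=\langle\psi,\psi(\cdot-x)\rangle$, let $\mu$ be the probability measure with density $|\hat\psi|^2/(2\pi)$, and put
\[
\omega(x)=1-a(x)=\tfrac12\|\psi-\psi(\cdot-x)\|_2^2=\int(1-\cos x\zeta)\,d\mu(\zeta).
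\]
The function $a$ is continuous with compact support, and $|a(x)|<1$ for $x\ne0$. The function $\sqrt\omega$ is subadditive.

Let $g_k$ be the finite sequence with Fourier series $\Psi_k$, and let $\phi$ be the scaling function. The refinement equations give $2^{-k/2}\psi(2^{-k}x)=\sum_jg_k(j)\phi(x-j)$. Since the translates of $\phi$ are orthonormal,
\begin{equation}\label{eq:discrete}
\langle g_k,g_k(\cdot-h)\rangle=a(2^{-k}h),\qquad h\in\Z .
\end{equation}
We show that
\begin{equation}\label{eq:power}
\omega(x)=x^{\gamma+o(1)}\qquad\text{as }x\downarrow0 .
\end{equation}

\emph{Dyadic points.} We use the transfer operator, as in \cite{Eir92,Vil92}. It is defined by
$(\mathcal Lv)(\theta)=p(\theta/2)v(\theta/2)+p(\theta/2+\pi)v(\theta/2+\pi)$,
and it preserves the trigonometric polynomials of degree at most $\deg p$. By \eqref{eq:discrete} and $|\Psi_l(\theta)|^2=2p(\theta)|\Psi_{l-1}(2\theta)|^2$,
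\[
\omega_l:=\omega(2^{-l})=\frac1{2\pi}\int_{-\pi}^\pi|\Psi_l|^2(1-\cos)=\frac1{2\pi}\int_{-\pi}^\pi|G|^2\,\mathcal L^{l-1}(1-\cos).
\]
Hence $(\omega_l)$ satisfies a linear recurrence with constant coefficients, say of order $m$. The vectors $v_l=(\omega_l,\dots,\omega_{l+m-1})$ form an orbit of a fixed matrix and tend to zero. By the Jordan form, $\|v_l\|^{1/l}$ converges to a limit less than one. Subadditivity gives $0<\omega_l\le4\omega_{l+1}$. So $\omega_{l+m-1}\asymp\|v_l\|$, and the limit is at least $1/4$. Thus $\omega_l=2^{-(\gamma'+o(1))l}$ for some $\gamma'\in(0,2]$.

\emph{Upper bound.} For $0<x\le2^{-l}$, the binary expansion of $x$ gives $\sqrt{\omega(x)}\le\sum_{j\ge l}\sqrt{\omega_j}$. Hence $\omega(x)\le x^{\gamma'+o(1)}$. The mean of $1-\cos v\zeta$ over $v\in[0,2x]$ is at least $1/2$ when $|\zeta|>1/x$. So we also get $\mu\{|\zeta|>1/x\}\le x^{\gamma'+o(1)}$.

\emph{Lower bound.} Fix $\delta\in(0,1)$. Put $l=\lfloor(1-\delta)\log_2(1/x)\rfloor$ and $I=\int_{|\zeta|\le1/x}\zeta^2d\mu$. Then
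\[
\omega_l\le\tfrac12 4^{-l}I+2\mu\{|\zeta|>1/x\}=\tfrac12 4^{-l}I+o(\omega_l).
\]
So $I\ge4^l\omega_l$ for small $x$. Since $1-\cos v\ge v^2/3$ on $[-1,1]$, we obtain
$\omega(x)\ge x^2I/3\ge x^{2\delta+(1-\delta)\gamma'+o(1)}$.
Letting $\delta\to0$ proves \eqref{eq:power} with $\gamma'$ in place of $\gamma$.

For $0<r<1$, the integral $\int|\zeta|^{2r}d\mu$ is finite if and only if $\int_0^1\omega(x)x^{-1-2r}dx$ is. Therefore $\gamma'=2\min\{s,1\}=\gamma$, and in particular $s>0$.

\emph{Periodization.} The vector $\psi_k^n$ is the $n$-periodization of $g_k$. The sequence $g_k-g_k(\cdot-2^{k-l})$ is supported in an interval of length at most $C2^k\le Cn$. So periodization increases its squared norm by at most a constant factor. Thus $d_{k,l}\le C\omega_l$, which proves (a).

If $k\le J/2$, $|h|\le n/2$ and $n$ is large, then $\kappa_k(h)=\sum_ja(2^{-k}(h+jn))=a(2^{-k}h)$. By \eqref{eq:power} and the properties of $a$, the infimum of $1-|a(x)|$ over $|x|\ge2^{-K}$ is $2^{-(\gamma+o(1))K}$. This proves (b). \qed

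\subsection{Proof of Lemma~\ref{lem:dini}}\label{ap:dini}

Choose $\theta_0\in(0,\pi/2]$ such that $p\le1/2$ on $I=[\pi-\theta_0,\pi]$. With $m=n2^{1-k}$, the set $I\cap\Theta_m$ has at least $m\theta_0/(2\pi)$ points. Each of them has probability at least $1/m$ under the law of $\vartheta_1$.

\medskip
(a) Consider paths without jumps. They show that the law of $\vartheta_k$ dominates the measure with mass $\pi_0/m$ at each point of $2^{1-k}(I\cap\Theta_m)$. These points are consecutive in $\Theta_n$. Summing a geometric series, the Fourier coefficient of this measure at $0<|h|\le n/2$ is bounded in magnitude by
$\pi_0/(m|\sin(\pi h/n)|)\le\pi_02^{k-2}/|h|$.
By \eqref{eq:chain},
\[
|\kappa_k(h)|\le1-\frac{\pi_0\theta_0}{2\pi}+\frac{\pi_02^{k-2}}{|h|}.
\]
Take $R=\lceil\pi/\theta_0\rceil$ and $\rho=1-\pi_0\theta_0/(4\pi)$.

\medskip
(b) We follow the usual treatment of defective renewal equations. Let $b_l\le2$ be the supremum, over all initial states, of the expected value of $1-\cos$ after $l$ steps. Let $F_j(\theta)$ be the probability that the chain started at $\theta$ first jumps at step $j$. Then $F_j(\theta)\le q_j$ and $\sum_jF_j(\theta)\le1-\pi_0$. After $l$ halvings the state has magnitude at most $\pi2^{-l}$. Hence
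\begin{equation}\label{eq:renewal}
b_l\le5\cdot4^{-l}+\sup_\theta\sum_{j=1}^lF_j(\theta)\,b_{l-j}.
\end{equation}
Choose $\delta\in(0,1)$ with $(1-\pi_0)(1-\delta)^{-r}\le1-\pi_0/2$. Then choose $j_0\ge1$ with $\delta^{-r}\sum_{j\ge j_0}q_j\le\pi_0/4$.

Suppose that $b_j\le Aq_j$ for $1\le j<l$. Recall that $q_j\le(l/j)^rq_l$ for $j\le l$. The terms of \eqref{eq:renewal} with $j\le\delta l$ therefore sum to at most $(1-\pi_0/2)Aq_l$. Those with $j>\delta l$ sum to at most
\[
\delta^{-r}q_l\sum_{j=0}^{l-1}b_j\le\big(2j_0\delta^{-r}+\pi_0A/4\big)q_l .
\]
Also $5\cdot4^{-l}\le Cq_l$, because $q_l\ge q_1l^{-r}$. So $b_l\le Aq_l$ if $A\ge4(C+2j_0\delta^{-r})/\pi_0$. By induction this holds for all $l\ge1$. Finally, \eqref{eq:chain} gives $d_{k,l}\le b_{l-1}\le2^rAq_l$ for $l\ge2$.

\medskip
(c) For $k<l_0$, Lemma~\ref{lem:sep}(a) and (b) give $S_k\le Cn^{-c}$. Let $l_0\le k\le K$. Run two copies $\vartheta,\vartheta'$ of the chain that share $\vartheta_1$ and are conditionally independent given it. By \eqref{eq:chain} and Jensen's inequality,
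\[
1-\kappa_k(h)^2\ge1-\EE\big|\EE(e^{ih\vartheta_k}\mid\vartheta_1)\big|^2=\EE\big(1-\cos(h(\vartheta_k-\vartheta_k'))\big).
\]
For $l_0\le l\le k$ consider the following event: $\vartheta_1\in I$, the copy $\vartheta'$ does not jump up to time $k$, and the only jump of $\vartheta$ up to time $k$ leads to $\vartheta_l$. These events are disjoint. The jump has probability $1-p(2^{1-l}\vartheta_1)\ge w_l\ge w_K$, so the event has probability at least $c_1w_K$, where $c_1=\pi_0^3\theta_0/(2\pi)$. On it, $\vartheta_k-\vartheta_k'=\pm\pi2^{l-k}$. With $\nu=k-l_0+1$ we obtain
\[
1-|\kappa_k(h)|\ge\frac{1-\kappa_k(h)^2}2\ge\frac{c_1w_K}2\sum_{j=0}^{\nu-1}\big(1-\cos(\pi h2^{-j})\big).
\]

Write $h=\sum_jh_j2^j$ in binary and set $h_{-1}=0$. If $h_j\ne h_{j-1}$, the fractional part of $h2^{-j-1}$ lies in $[1/4,3/4)$, and the $j$-th summand is at least one. Let $v(h)$ be the number of $j\in\{0,\dots,\nu-1\}$ with $h_j\ne h_{j-1}$. Then
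\[
n^{-(1-|\kappa_k(h)|)/4}\le n^{-c_1w_Kv(h)/8}.
\]
If $v(h)=0$ and $h\ne0$, then $2^\nu$ divides $h$, and Lemma~\ref{lem:sep}(b) gives $1-|\kappa_k(h)|\ge4^{1-l_0}$ instead.

The residues modulo $2^\nu$ correspond bijectively to the $2^\nu$ patterns of digit changes. By Lemma~\ref{lem:sep}(a), each residue contributes at most $2^{l_0-1}$ terms to $S_k$. The binomial theorem now gives
\[
S_k\le2^{l_0-1}\Big(\big(1+n^{-c_1w_K/8}\big)^\nu-1+n^{-4^{-l_0}}\Big).
\]
Since $\nu\le K$, this proves (c). \qed

\end{document}
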